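\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prop}[Thm]{Proposition}
\newcommand{\tG}{\widetilde G}
\newcommand{\tD}{\widetilde\Delta}
\newcommand{\tR}{\widetilde R}
\newcommand{\tW}{\widetilde W}
\newcommand{\tJ}{\widetilde J}
\newcommand{\tm}{\widetilde\mu}
\newcommand{\Gr}{\widetilde G_{\mathrm{Greek}}}
\newcommand{\La}{\widetilde G_{\mathrm{Latin}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}

\title{Stability under Collapsing Strong Edges: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the main theorem of \citet{K23}. That theorem states that collapsing a connected sub-graph with edge weights of order $1/\delta$ to one node changes the resolvent of the graph Laplacian by $\mathcal O(\sqrt\delta)$, up to a quasi-unitary identification of signals. We derive the required estimates from a single identity for the Green operator of the sub-graph. The graphs, node weights and identification operators are the original ones, and the constants remain independent of the size of the surrounding graph. The same argument improves the error to $\mathcal O(\delta)$, which is the optimal order.
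\end{abstract}

\section{Introduction}

A graph convolutional network \citep{KW17} should produce similar outputs on two graphs that describe the same object. This property is known as \textbf{transferability}. It has been proved for graphs approximating a common space \citep{L21} or graphon \citep{R20}. Building on the operator comparison theory of \citet{P12}, \citet{K23} showed that no limit object is needed: for suitable filters, it suffices to compare resolvents. The main theorem of that work (Theorem 5.6 there) carries out this comparison for a graph and the graph obtained by collapsing a cluster of strong edges. Its proof (Appendix J there) follows \citet{PS18}. It verifies seven inequalities for norms and energy forms through many pages of entry-wise estimates, and then invokes two results of \citet{P12} to pass from forms to resolvents.

Later works treat more general cluster structures. \citet[Theorem 3.3]{KSS23} allow several clusters and obtain a linear rate, with a bound involving the largest eigenvalue of the Laplacian of all remaining edges. \citet[Theorem 3.3]{K26a} proves an abstract large coupling theorem with linear rate by means of Riesz projections and Neumann series. Directed graphs are considered in \citet{K26b}, and consequences for networks in \citet{KSS26}. For the related limit of a large potential, \citet[Proposition 4.2]{LSS16} had already obtained a linear rate by Schur complement inversion.

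These results do not directly give the original theorem. The later coarse-graining results interpolate signals by constants and use fixed aggregated node weights, whereas the original theorem uses harmonic interpolation and $\delta$-dependent node weights. The expansion and inversion arguments also require the coupling to exceed a threshold.

Here we prove the original theorem directly, for every $\delta>0$. The proof needs no comparison theory for forms, spectral projections, series expansions or block inversion formula. Section \ref{setting} fixes the setting. Section \ref{result} states the theorem and explains the idea, with the complete proof in Appendix \ref{mainproof}. Section \ref{sharp} discusses optimality.

\section{Collapsed Graphs via Harmonic Extension}\label{setting}

We recall the setting of \citet[Section 5]{K23}. All graphs are finite and undirected.

\paragraph{Signals and Laplacians:}
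A graph $G$ has node weights $\mu_x>0$ and edge weights $W_{xy}=W_{yx}\ge0$. The space $\ell^2(G)$ carries the inner product $\langle f,h\rangle=\sum_x\overline{f(x)}h(x)\mu_x$. The Laplacian and its energy are
\[
(\Delta f)(x)=\frac1{\mu_x}\sum_yW_{xy}\big(f(x)-f(y)\big),\qquad
E(f)=\langle f,\Delta f\rangle=\frac12\sum_{x,y}W_{xy}|f(x)-f(y)|^2 .
\]
We put $R=(\Delta+\Id)^{-1}$, which up to sign is the resolvent at $-1$. Since $\Delta$ is self-adjoint and non-negative, $\|R\|\le1$ and $\|\Delta R\|\le1$ in operator norm. Objects belonging to a second graph $\tG$ carry a tilde.

\paragraph{Comparing two Graphs:}
The following notions go back to \citet{P12}. We use them at the spectral parameter $-1$ throughout.

\begin{Def}
Linear maps $J:\ell^2(G)\to\ell^2(\tG)$ and $\tJ:\ell^2(\tG)\to\ell^2(G)$ are \textbf{$\epsilon$-quasi-unitary} if
\[
\|J\|\le2,\qquad\|J-\tJ^*\|\le\epsilon,\qquad
\|(\Id-\tJ J)R\|\le\epsilon,\qquad\|(\Id-J\tJ)\tR\|\le\epsilon .
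\]
The Laplacians are \textbf{$\epsilon$-close} with identification operator $J$ if $\|\tR J-JR\|\le\epsilon$.
\end{Def}

\paragraph{Strong Edges and their Collapse:}
Let $\tG=\La\sqcup\Gr\sqcup\{\star\}$ with $\Gr\neq\emptyset$. The letters $a,b$ denote Latin nodes and $\alpha$ denotes a Greek node. On the \textbf{cluster} $S=\Gr\cup\{\star\}$ the edge weights are $\tW_{xy}=\omega_{xy}/\delta$, where the fixed weights $\omega_{xy}$ make $S$ connected. The collapsed graph has node set $G=\La\cup\{\star\}$ and edge weights
\begin{equation}\label{collapse}
W_{ab}=\tW_{ab},\qquad W_{a\star}=\tW_{a\star}+\sum_\alpha\tW_{a\alpha}.
\end{equation}

\paragraph{Identification Operators:}
For $g\in G$, let $\psi_g$ minimize $\widetilde E$ among the signals on $\tG$ that equal $1$ at $g$ and $0$ on $G\setminus\{g\}$. The node weights of $G$ and the identification operators are
\[
\mu_g=\sum_{x\in\tG}\psi_g(x)\tm_x,\qquad
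Jf=\sum_{g\in G}f(g)\psi_g,\qquad
(\tJ u)(g)=\frac{\langle\psi_g,u\rangle}{\mu_g}.
\]
All three depend on $\delta$, and $\tJ=J^*$ by construction. That $\psi_g$ is well defined and $\mu_g>0$ is checked at the start of the proof.

\paragraph{Parameters:}
To record what the constants depend on, fix positive numbers $\mu_0,m,\kappa,\lambda$ with
\[
\min_{x\in\tG}\tm_x\ge\mu_0,\qquad\sum_\alpha\tm_\alpha\le m,\qquad\sum_{a,\alpha}\tW_{a\alpha}\le\kappa,
\]
and
\begin{equation}\label{gap}
\frac12\sum_{x,y\in S}\omega_{xy}|w(x)-w(y)|^2\ \ge\ \lambda\sum_\alpha\tm_\alpha|w(\alpha)|^2
\qquad\text{whenever }w(\star)=0 .
\end{equation}
Such a $\lambda$ always exists. Indeed, the left side vanishes only if $w$ is constant on the connected set $S$, so it is positive definite on the finite-dimensional space of signals on $S$ that vanish at $\star$.

\section{Stability to Collapsing Strong Edges}\label{result}

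\begin{Thm}\label{main}
There is a constant $C$, depending only on $\mu_0,m,\kappa,\lambda$, such that for every $\delta>0$ the maps $J,\tJ$ are $C\delta$-quasi-unitary and the Laplacians $\Delta,\tD$ are $C\delta$-close with identification operator $J$. Both statements also hold with $\sqrt{2C\delta}$ in place of $C\delta$.
\end{Thm}

The last sentence is Theorem 5.6 of \citet{K23}, with $K_1=K_2=\sqrt{2C}$. As in that work, the constants do not depend on the number or the total weight of the Latin nodes. The constants in the original proof likewise involve the cluster, the smallest node weights and $\kappa$ (called $d_{external}$ there).

\paragraph{Idea of the Proof:}
Let $r$ restrict signals from $\tG$ to $G$, and let $N$ invert the Greek block of $\tD$. The strong edges make $N$ of order $\delta$. A signal differs from the harmonic extension of its restriction by $N$ applied to its Laplacian:
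\[
u-Jru=N\tD u .
\]
So $u$ is within $\mathcal O(\delta)$ of $Jru$ as soon as $\tD u$ stays bounded on the Greek nodes. This happens for signals that are constant on the cluster, because strong edges do not act on them. It also happens for signals $u=\tR v$, because $\|\tD\tR\|\le1$. Appendix \ref{mainproof} deduces the theorem from these two cases.

\paragraph{Origin of the Ingredients:}
Expressing harmonic extension through an inverse block is standard in Kron reduction \citep{DB13}. \citet{K23} uses it to compute and estimate the $\psi_g$, and the smallness of an inverse block also drives the argument of \citet{LSS16}. The use of $r$ and the partition-of-unity proof of $\|J\|\le1$ are taken from \citet{PS18} and \citet{K23}. Extension by constants, an auxiliary map here, is the interpolation used by \citet{KSS23}. Our contribution is to apply the identity above to the resolvent itself, which replaces both the energy estimates and the passage from forms to resolvents.

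\paragraph{Consequence for Filters:}
Let $h(z)=\sum_{k\ge0}c_k(z+1)^{-k}$ with $\sum_kk|c_k|<\infty$. The telescoping argument of \citet{K23}, based on $\tR^kJ-JR^k=\sum_{j<k}\tR^j(\tR J-JR)R^{k-1-j}$, now gives
\[
\|h(\tD)J-Jh(\Delta)\|\le C\delta\sum_kk|c_k| .
\]

\section{Optimality}\label{sharp}

The next two observations are proved in Appendix \ref{sharpproof} and are not needed for Theorem \ref{main}. First, no choice of identification operators achieves a better order.

\begin{Prop}\label{rate}
Keep all data of $\tG$ except $\delta$ fixed. There is $c>0$ such that, for $0<\delta\le1$, any $\epsilon$-quasi-unitary pair of maps between $\ell^2(G)$ and $\ell^2(\tG)$ has $\epsilon\ge c\delta$.
\end{Prop}

Second, independence of the number of Latin nodes has to be understood with $\kappa$ held fixed, both here and in the original theorem.

\begin{Prop}\label{coupling}
There are graphs $\tG_n$ with $\mu_0=m=\lambda=1$, $\kappa=n$, $\delta=1/n$ and unit weights on all edges outside the cluster, for which $\liminf_{n\to\infty}\|\tR J-JR\|\ge1/10$.
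\end{Prop}

\section{Discussion}

Stability under the collapse of a cluster was traced to one fact: the Green operator of the cluster has norm $\mathcal O(\delta)$. The norm of the Laplacian of the surrounding graph is never estimated, which explains why the bounds are uniform in its size. Working with $\tD\tR$ instead of the energy also removes the square root from the rate. The argument relies on self-adjointness and does not address the directed setting of \citet{K26b}.

\appendix

\section{Proof of Theorem \ref{main}}\label{mainproof}

We use three auxiliary maps:
\begin{itemize}
\item $r$ restricts a signal from $\tG$ to $G$;
\item $Q$ extends a signal $f$ from $G$ to $\tG$ by the value $f(\star)$ on all Greek nodes;
\item $P$ multiplies a signal on $\tG$ by the indicator function of $\Gr$.
\end{itemize}
Note that $rJ=rQ=\Id$. Call an operator \emph{bounded} if its norm is at most a constant depending only on $\mu_0,m,\kappa,\lambda$. Write $X\approx Y$ if $(X-Y)/\delta$ is bounded. This relation is transitive, and it is preserved by sums, adjoints and multiplication with bounded operators.

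\begin{proof}
\textbf{The Green identity.}
If $w=Pw$, keeping only the strong edges in the energy and using \eqref{gap} gives $\widetilde E(w)\ge(\lambda/\delta)\|w\|^2$. Hence $P\tD P$ is invertible on the range of $P$. Its inverse $N$, extended by zero so that $N=NP$, satisfies $\|N\|\le\delta/\lambda$. By the same inequality each minimizer $\psi_g$ exists and is unique, and its first-order condition is $P\tD\psi_g=0$. For any $u$, the signal $w=u-Jru$ vanishes on $G$, so $w=N\tD w=N\tD u$. Thus
\begin{equation}\label{green}
\Id-Jr=N\tD,\qquad N\approx0 .
\end{equation}

\medskip\noindent\textbf{Bounded operators.}
Applying \eqref{green} to the constant signal $\one$ gives $\sum_g\psi_g=\one$. Also $\psi_g\ge0$, since $|\psi_g|$ has the same values on $G$ and no larger energy. Therefore $\tm_g\le\mu_g\le\tm_g+m$, which gives $\|r\|^2,\|Q\|^2\le1+m/\mu_0$. By convexity,
\[
\|Jf\|^2\le\sum_x\tm_x\sum_g\psi_g(x)|f(g)|^2=\|f\|^2 .
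\]
Finally put $B=P\tD Q$. As $Qf$ is constant on the cluster,
\[
(Bf)(\alpha)=\frac1{\tm_\alpha}\sum_a\tW_{\alpha a}\big(f(\star)-f(a)\big).
\]
With $\max|f|\le\|f\|/\sqrt{\mu_0}$ this gives $\|B\|\le2\kappa/\mu_0$.

\medskip\noindent\textbf{Quasi-unitarity.}
Multiply \eqref{green} on the right by $Q$ and by $\tR$, respectively. The right side becomes $NB$ and $N(\tD\tR)$, so
\begin{equation}\label{two}
Q\approx J,\qquad\tR\approx Jr\tR .
\end{equation}
The columns of $Q$ have disjoint supports, so $Q^*Q-\Id$ is diagonal. Since $Q\one=\one$, $J^*\one=\one$ and $Q-J=P(Q-J)$, its diagonal is the signal
\[
Q^*\one-\one=(Q-J)^*P\one ,
\]
whose entries are at most $\sqrt{m/\mu_0}\,\|Q-J\|$ in modulus. Hence $Q^*Q\approx\Id$, and \eqref{two} yields in turn
\begin{equation}\label{three}
J^*J\approx\Id,\qquad
J^*\tR\approx J^*Jr\tR\approx r\tR,\qquad
JJ^*\tR\approx Jr\tR\approx\tR .
\end{equation}
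As $\|J\|\le1$ and $\tJ=J^*$, the first and last relations prove $C\delta$-quasi-unitarity.

\medskip\noindent\textbf{Closeness.}
By \eqref{collapse} we have $E(f)=\widetilde E(Qf)$ for all $f$, that is, $\Delta=Q^*\tD Q$. Using $\Id-Qr=P(\Id-Qr)$ and then \eqref{two},
\[
Q^*\tD\tR-\Delta r\tR=Q^*\tD(\Id-Qr)\tR=B^*(\tR-Qr\tR)\approx0 .
\]
Adding $Q^*\tR\approx r\tR$, which follows from \eqref{two} and \eqref{three}, gives $Q^*\approx(\Delta+\Id)r\tR$. Multiplying by $R$ on the left, we obtain
\[
RJ^*\approx RQ^*\approx r\tR\approx J^*\tR .
\]
Taking adjoints proves $C\delta$-closeness.

Lastly, $J$, $R$ and $\tR$ are contractions, so each error in the theorem is also at most $2$. It is therefore at most $\min\{2,C\delta\}\le\sqrt{2C\delta}$.
\end{proof}

\section{Proofs of Propositions \ref{rate} and \ref{coupling}}\label{sharpproof}

\begin{proof}[Proof of Proposition \ref{rate}]
Let $J,\tJ$ be any $\epsilon$-quasi-unitary pair. Since $|G|<|\tG|$, there is a unit vector $u$ with $\tJ u=0$. Then
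\[
1=\|(\Id-J\tJ)\tR(\tD+\Id)u\|\le\epsilon\,\|\tD+\Id\| .
\]
The operator $\tD$ is an affine function of $1/\delta$, so $\|\tD+\Id\|\le1/(c\delta)$ for some $c>0$ and all $\delta\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{coupling}]
Take one Greek node $\alpha$, joined to $\star$ by an edge of weight $n=1/\delta$. Attach a set $A$ of $n$ Latin leaves to $\alpha$ and a set $A'$ of $n$ Latin leaves to $\star$. Give these edges and all nodes weight one. Then
\[
(Jf)(\alpha)=\frac12f(\star)+\frac1{2n}\sum_{a\in A}f(a).
\]
With $q=2n/(2n+1)$, the node weights in $G$ are thus $1/q$ on $A$ and $1$ on $A'$.

We list the values of signals on $G$ in the order $(A,\star,A')$, and on $\tG$ in the order $(A,\alpha,\star,A')$. For $f=(1,0,-1)$ and $u=(3,1,-1,-3)$ we have $\Delta f=(q,0,-1)$ and $\tD u=(2,0,0,-2)$. Hence
\[
\big\langle(\tD+\Id)u,(\tR J-JR)(\Delta+\Id)f\big\rangle
=\langle u,J\Delta f\rangle-\langle\tD u,Jf\rangle
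=3nq+\tfrac q2+3n-4n ,
\]
which is $2n+\mathcal O(1)$. Since $\|(\tD+\Id)u\|^2=50n+2$ and $\|(\Delta+\Id)f\|^2=8n+\mathcal O(1)$, the Cauchy--Schwarz inequality gives $\|\tR J-JR\|\ge1/10-\mathcal O(1/n)$.
\end{proof}

\end{document}
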